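\documentclass[a4paper,UKenglish]{lipics-v2019}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb}

\newcommand{\E}{\ensuremath{\mathbb{E}}}
\newcommand{\hE}{\ensuremath{\widehat{\mathbb{E}}}}
\newcommand{\tO}{\ensuremath{\widetilde{O}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mass}{mass}

\nolinenumbers
\hideLIPIcs

\title{Parallel Algorithms in the Gossip Model: A Threshold at $\sqrt{n}$ Processors}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
We determine how much general-purpose parallelism is available in the uniform gossip model. Here $n$ anonymous nodes, which know $n$, exchange $O(\log n)$-bit messages with random partners, and each word of the output may end up at any node. We show that every deterministic PRAM algorithm with $p=\tO(n)$ processors, $O(p)$ words of memory and polynomial runtime can be simulated, with high probability, using one push per node per round and polylogarithmic local memory. For any constant $\epsilon>0$, the slowdown is polylogarithmic if $p\le n^{1/2-\epsilon}$ and $\tO(p/\sqrt n)$ if $p\ge n^{1/2+\epsilon}$. Conversely, adding $m\le n/2$ pairs of $\Theta(\log n)$-bit numbers takes $\Omega(m/(WM^2\sqrt n\log n))$ rounds with work $W$ per round and $M$ bits of memory per node, however the messages are encoded. It follows that polylogarithmic time and work allow only $\tO(\sqrt n)$ such additions, even with unlimited memory. For polylogarithmic work and memory the bounds match: sorting $n$ keys into a list, computing the edges of a planar convex hull, and listing the vertices of a linear program with two variables and $n$ constraints all take $\widetilde\Theta(\sqrt n)$ rounds. In contrast, the optimal vertex is known to be computable in $O(\log n)$ rounds.
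\end{abstract}

\section{Introduction}

\subsection{Parallel programs and duplication}\label{sec:intro}

Throughout the paper, a \emph{word} is a string of $O(\log n)$ bits. A \emph{CRCW PRAM} consists of synchronous processors with a constant number of word registers each, which may concurrently read and write a shared memory. It will be convenient to use a more rigid machine. A \emph{hypercube program} works on an array $X$ of $N$ cells, where $N$ is a power of two and each cell contains a word. A step of the program is given by a dimension $i$ and a function $\varphi$. It replaces $X[a]$ by $\varphi(a,X[a],X[a^{(i)}])$ for all cells $a$ simultaneously, where $a^{(i)}$ is $a$ with its $i$th bit flipped. Little is lost by this restriction.

\begin{lemma}[\cite{Bat68,NS81}]\label{lem:cube}
In $O(\log^2 N)$ steps, a hypercube program with $N$ cells can sort its array, compute prefix sums, or execute one step of a CRCW PRAM with $N$ processors and $O(N)$ words of memory.
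\end{lemma}

Hinnenthal, Scheideler and Struijs \cite{HSS19} showed that LP-type problems of constant dimension, such as linear programs with a constant number of variables, can be solved in $O(\log n)$ rounds by $n$ nodes that only talk to random partners. They turn the weights in Clarkson's algorithm \cite{Cla95} into physical copies of the constraints, which are duplicated and filtered at random. They also point out that the known PRAM algorithms for linear programming appear hard to transfer to this model, because specific processors have to meet at specific memory cells. This raises a question that goes beyond LP-type problems: which parallel computations can random contacts support at all?

Duplication suggests an answer. Suppose that two words have to be combined. If $\sqrt{n}\log n$ copies of each are placed at random nodes, then by the birthday paradox some node is very likely to receive both. The network has room to do this for about $\sqrt n$ pairs at once. So one may guess that $n$ gossiping nodes are worth about $\sqrt n$ processors.

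Neither direction of this guess is immediate. The number of meetings is proportional to the \emph{product} of the multiplicities of the two words. Hence, if the results are used as operands again, relative errors in the multiplicities can double in every step, until some words die out and others flood the network. A node cannot simply correct this, as a typical copy of a word never meets another one. For a lower bound it is not enough to count copies, since messages may be arbitrary functions of the data. Cut arguments do not help either, because a constant fraction of all messages crosses any balanced cut. We will overcome both difficulties and show that the guess is correct.

\subsection{Network Model}\label{sec:model}

We use the uniform gossip model as in \cite{HSS19}. There are $n$ anonymous nodes that act in synchronous rounds. We assume that they know $n$ and the round number, and that $n$ is sufficiently large. A \emph{push} sends a word to a random node, and a \emph{pull} requests a word from a random node. All targets are chosen uniformly and independently. A request may itself contain a word, and the reply may depend on the request, on random bits, and on the state of the replying node at the start of the round.

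A protocol has \emph{work} $W$ if every node starts at most $W$ operations per round. It has \emph{memory} $M$ if no node ever holds more than $M$ bits, including its input and the messages received in the current round. An execution that exceeds these limits counts as failed.

Large outputs do not fit into one node, so we let them be distributed. At the end of a protocol, every node reports a set of words that is determined by its state. The protocol \emph{delivers} the union of these sets. Thus, a word may be reported by any node and by any number of nodes. An output of polylogarithmic size can afterwards be broadcast to everybody.

An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-n^{-c}$, for a constant $c$ of our choice. The symbols $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polylogarithmic in $n$, and $\log$ is the binary logarithm.

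\subsection{Related Work}

Fast protocols in the uniform gossip model have mostly been designed for one problem at a time. Examples are rumor spreading, which takes $O(\log n)$ push rounds w.h.p.\ \cite{FG85,KSSV00}, sums and averages \cite{KDG03}, quantiles \cite{HMS18}, and LP-type and hitting set problems \cite{HSS19}. Our simulation borrows duplication and random filtering from \cite{HSS19} and the repeated splitting of tokens from \cite{HMS18}. Arranging meetings by the birthday paradox is the idea behind probabilistic quorum systems \cite{MRWW01}.

General simulations are known when nodes can choose their partners. Ranade \cite{Ran91} emulates a PRAM on a butterfly network, and Censor-Hillel et al.\ \cite{CHKM12} simulate the LOCAL model by gossip with large messages. Dufoulon, Moses and Pandurangan \cite{DMP26} give gossip algorithms with small messages on general graphs. In all of these settings a link can be used again at will, which is what our model forbids.

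Population protocols are closer to our setting, since their interactions are random. They can efficiently simulate sequential machines with few registers or words \cite{AAE08,GGS26}. With logarithmic memory per agent they can compute every symmetric predicate in $\mathrm{NSPACE}(n\log n)$ \cite{CMNPS11}, but that result is not about parallel speedup. Araya and Sudo \cite{AS25} detect whether two agents have the same input in parallel time $\tO(\sqrt n)$ with polynomially many states. To our knowledge, the published literature contains neither a simulation of polynomially many processors with polylogarithmic slowdown in the uniform gossip model, nor a matching lower bound.

Our lower bound removes communication steps one by one, in the spirit of round elimination \cite{MNSW98}. It uses the observation of Katz and Trevisan \cite{KT00} that a small sample cannot decode many independent symbols. Replacing a function of a random pair by functions of its two members, with the help of sampled rows and columns, resembles the debiasing protocol of Gopalan et al.\ \cite{GMRSW25} for two-party estimation.

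\subsection{Our Results}

In Section~\ref{sec:sim} we prove that every parallel algorithm can be run in the gossip model. We regard the input of a PRAM algorithm as a multiset of at most $p$ words, which it accepts in any order. Initially, each node holds $O(p/n+\log n)$ of these words. This is true w.h.p.\ if they are placed at random, as assumed in \cite{HSS19}.

\begin{theorem}\label{th:sim}
Let $\epsilon>0$ be a constant and $p=\tO(n)$. Consider a deterministic CRCW PRAM algorithm with $p$ processors and $O(p)$ words of memory that runs for $D\le \mathrm{poly}(n)$ steps. Its output can be delivered, w.h.p., by a gossip protocol with one push per node per round and polylogarithmic memory, in
\begin{itemize}
\item[(a)] $\tO(D)$ rounds if $p\le n^{1/2-\epsilon}$,
\item[(b)] $\tO(Dp/\sqrt n)$ rounds if $p\ge n^{1/2+\epsilon}$, and
\item[(c)] $D(1+p/\sqrt n)\cdot n^{o(1)}$ rounds in every case.
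\end{itemize}
The exponents of the polylogarithmic factors depend on $\epsilon$.
\end{theorem}

The main new idea is to let a smaller copy of the simulation regulate the multiplicities of the larger one. For this to be cheap, we force large blocks of cells to have almost the same multiplicity, so that one measurement per block suffices.

In Section~\ref{sec:lower} we consider one of the simplest parallel tasks. Let $q=n^9$ and $m\le n/2$. In the \emph{$m$-addition problem} there are numbers $x_z,y_z\in\mathbb{Z}_q$ for $z=1,\ldots,m$, chosen uniformly and independently. Each number is labeled with its name. The $2m$ numbers are held by $2m$ fixed distinct nodes, or they are placed at nodes chosen uniformly and independently. The goal is to deliver the set $\{(z,x_z+y_z) \mid 1\le z\le m\}$.

\begin{theorem}\label{th:lower}
If a gossip protocol with work $W\ge1$ and memory $M\ge\log n$ solves the $m$-addition problem in $T\ge1$ rounds with probability at least $1/2$, then
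\[
  m=O\bigl(T\,W M^2\sqrt n\,\log n\bigr).
\]
This holds even if the nodes have identifiers, free access to shared random bits, and unlimited computational power.
\end{theorem}

A PRAM with $m$ processors solves this problem in polylogarithmic time. So for polylogarithmic $D$, work and memory, Theorem~\ref{th:sim}(b) is optimal up to polylogarithmic factors. The location of the threshold does not depend on any memory restriction.

\begin{corollary}\label{cor:nomem}
If a gossip protocol with work $W\ge1$ and unlimited memory solves the $m$-addition problem in $T\ge1$ rounds with probability at least $2/3$, then $m=\tO((TW)^3\sqrt n)$. In particular, $m=\tO(\sqrt n)$ if $T$ and $W$ are polylogarithmic.
\end{corollary}

In Section~\ref{sec:app} we combine the two theorems to settle the following problems, whose input consists of $m$ items with $O(\log n)$-bit integer entries, placed at random nodes.
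\begin{itemize}
\item {\bf Sorted list:} given $m$ distinct keys, deliver all pairs of consecutive keys.
\item {\bf Convex hull:} given $m$ points in the plane, deliver the edges of their convex hull.
\item {\bf Feasible region:} given a linear program with two variables and $m$ constraints, deliver the vertices of its feasible region.
\end{itemize}

\begin{theorem}\label{th:app}
Let $\epsilon>0$ be a constant. For protocols with polylogarithmic work and memory that succeed w.h.p., each of these three problems has round complexity $\widetilde\Theta(m/\sqrt n)$ if $n^{1/2+\epsilon}\le m\le n$, and polylogarithmic round complexity if $m\le n^{1/2-\epsilon}$.
\end{theorem}

Thus, for $n$ constraints the optimal vertex takes $O(\log n)$ rounds \cite{HSS19}, while the list of all vertices takes $\widetilde\Theta(\sqrt n)$ rounds. We also obtain approximation algorithms for set cover, hitting set and positive linear programs whose runtime and work do not depend on the size of an optimal solution. Note that our lower bounds concern problems with long outputs. We do not prove a lower bound for a decision problem.

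\section{Simulation Algorithm}\label{sec:sim}

By Lemma~\ref{lem:cube} it suffices to simulate hypercube programs. A \emph{token} is a word that is stored at one node and can be moved by a push. We represent an array $X$ by having $\mu_a\ge1$ tokens $(a,X[a])$ for every cell $a$. We aim at a common multiplicity $\lambda\le n$ and call $\tau_a=\ln(\mu_a/\lambda)$ the \emph{deviation} of $a$. The contents of all tokens will always be correct, so our only concern is to keep the deviations bounded.

First, the nodes elect a leader by drawing random words and spreading the largest one, which takes $O(\log n)$ rounds w.h.p. The rest of the protocol follows a fixed schedule, so the round number tells the nodes what to do. We analyze the protocol as if every node always finished its pushes in the allotted time, and show that it does so w.h.p. There are only polynomially many events to consider, so a union bound will cover all of them.

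\subsection{Scattering, sampling and joining}

A set of at most $X$ tokens, where the bound $X$ is known to the nodes, is \emph{balanced} if each node holds $O(X/n+\log n)$ of them. By the Chernoff bounds, a set of tokens that were pushed to independent random nodes is balanced w.h.p. The same is true for every subset that is selected by cell indices. Apart from the input and single tokens of the leader, all token sets that we scatter below are of this kind.

\begin{lemma}[Scattering]\label{lem:scatter}
Given a balanced set of at most $X$ tokens and an integer $1\le f\le\mathrm{poly}(n)$, every token can be replaced by $f$ copies, numbered $1,\ldots,f$, so that all copies lie at independent, uniformly random nodes. This takes $O((fX/n+\log n)\log n)$ rounds, w.h.p.
\end{lemma}
\begin{proof}
Attach the interval $\{1,\ldots,f\}$ to each token. In each of $\lceil\log f\rceil+1$ stages, every token whose interval is not a singleton is split into two tokens that get one half of the interval each, and then every token is pushed. There are never more than $fX$ tokens, so $O(fX/n+\log n)$ rounds per stage suffice w.h.p.
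\end{proof}

The next operation turns an unorganized set of tokens into an array of exact multiplicity.

\begin{lemma}[Sampling]\label{lem:sample}
Given a balanced set of at most $X$ tokens and $N'\le\mathrm{poly}(n)$, an array of $N'$ cells with exactly one token per cell can be created in $O(((X+N')/n+\log n)\log n)$ rounds, w.h.p. Its cells are independent. Each of them contains any given token with probability exactly $g$, and is blank if it contains none. Here $g=\Theta(1/(X\log n))$ is known to the nodes.
\end{lemma}
\begin{proof}
Keep the given tokens, and scatter copies of them with factor $f=\lceil n/X\rceil$. Every node writes the copies that it gets into distinct slots of a table with $L=\lceil c(fX/n)\log n\rceil$ slots. For a sufficiently large constant $c$, no table overflows w.h.p., and we condition on this event. The leader then scatters one token with factor $N'$. Copy number $a$ reads a uniformly random slot at its node and becomes the token of cell $a$. It reads a copy of a given token with probability $g=f/(nL)$, independently of the other cells.
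\end{proof}

A \emph{join} creates a new array of $N$ cells. Each new cell $a$ has two prescribed operand cells $l(a)$ and $r(a)$ in existing arrays. Its content and a \emph{factor} $\theta_a\in[e^{-2},e^2]$ are given functions of $a$ and the contents of the operands. We need two patterns. In the first, $l(a)=a$ and $r(a)=a^{(i)}$. In the second, the cells are divided into blocks of equal size, $l(a)=a$, and $r(a)$ is cell $j$ of a second array whenever $a$ lies in block $j$.

\begin{lemma}[Joining]\label{lem:join}
Suppose that $\log^3 n\le\lambda\le n$ and that all operands have deviations in $[-2,2]$. Then, w.h.p., a join takes $O((1+N\lambda/\sqrt n)\log^2n)$ rounds, and every new cell $a$ has deviation
\[
  \tau_{l(a)}+\tau_{r(a)}+\ln\theta_a\pm O\bigl(\log n/\sqrt\lambda\bigr).
\]
\end{lemma}
\begin{proof}
First scatter the operand tokens, with the number of times their cell is used as the factor. By means of the copy numbers, every new cell $a$ now has $\mu_{l(a)}$ left tokens and $\mu_{r(a)}$ right tokens of its own. There are $O(N\lambda)$ tokens in total.

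Process the new cells in batches of $\lceil\sqrt{n/\lambda}\rceil$. Scatter the tokens of a batch with factor $f=\lceil3\sqrt{n/\lambda}\rceil$. This gives $O(n)$ copies, and hence $O(\log n)$ copies per node w.h.p. For each pair of a left and a right copy for the same cell $a$ at the same node, that node creates a token for $a$ with probability $\theta_an/(\lambda f^2)\le e^2/9<1$. The new tokens are pushed once and the copies are deleted. A batch takes $O(\log^2n)$ rounds, which gives the time bound.

Fix the positions of the left copies for $a$. The numbers of tokens created for the different right copies are then independent, and each is $O(\log n)$. Their sum has expectation
\[
  \mu_{r(a)}f\cdot\frac{\mu_{l(a)}f}{n}\cdot\frac{\theta_an}{\lambda f^2}
  =\frac{\theta_a\,\mu_{l(a)}\,\mu_{r(a)}}{\lambda}=\Theta(\lambda).
\]
By the Chernoff bounds, its relative error is $O(\log n/\sqrt\lambda)$ w.h.p.
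\end{proof}

\subsection{Regulating the multiplicities}

Let $N_0$ be the smallest power of two that is at least $\log^5n$. Let $B$ be a power of two with $N_0^2\le B\le n^{1/5}$, to be chosen later, and set
\[
  \lambda=B^5,\qquad \xi=\frac1{4\log n},\qquad \delta=\frac{\xi}{17B^2}.
\]
Then the error term of Lemma~\ref{lem:join} is at most $\delta$. We divide an array of $N\le n^2$ cells into $G=\max\{1,N/B\}$ \emph{blocks}, namely the subcubes spanned by the lowest $\log\min\{B,N\}$ dimensions.

The simulation is given in Algorithm~\ref{alg:run}. It expects an array with exactly one token per cell. It uses a hypercube program \textsc{Count}, whose input cells contain block numbers or blanks, and which leaves in cell $j$ the number of occurrences of $j$. By Lemma~\ref{lem:cube}, \textsc{Count} needs $O(\log^2n)$ steps: it sorts the array and writes the first and last position of each value $j$ to cell $j$. The sampling uses Lemma~\ref{lem:sample} with $X=\lceil e^2G\lambda\rceil$, and a sampled token is recorded by its block number.

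\begin{algorithm}[th]
\begin{algorithmic}[1]
\Procedure{Run}{program $\Pi$, array of $N$ cells}
  \If{$N\le N_0$}
    \State broadcast all cells and let the leader execute $\Pi$ locally
    \State the leader pushes one token per cell, and these are scattered with factor $\lambda$
  \Else
    \State scatter all tokens with factor $\lambda$
    \ForAll{steps $(i,\varphi)$ of $\Pi$, in order}
      \State \Call{Step}{$i,\varphi$}
      \For{$i'=1,\ldots,\log\min\{B,N\}$} \Call{Step}{$i',\mathrm{id}$}\label{line:sweep} \Comment{contents do not change}
      \EndFor
    \EndFor
  \EndIf
\EndProcedure
\Procedure{Step}{$i,\varphi$}
  \State join every cell $a$ with $a^{(i)}$, using $\varphi$ and factor $1$\label{line:join}
  \State sample the tokens of the first cells of all blocks into an array $C$ of $N'=GN_0$ cells
  \State \Call{Run}{\textsc{Count}, $C$}
  \State join every cell of block $j$ with cell $j$ of $C$, keeping its content, with factor $\theta_j=\lambda gN'/C[j]$\label{line:fix}
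  \State delete $C$
\EndProcedure
\end{algorithmic}
\caption{Simulation Algorithm.}
\label{alg:run}
\end{algorithm}

Define the \emph{height} of a call by $h(N)=0$ if $N\le N_0$, and $h(N)=1+h(N')$ otherwise. Since $N'\le\max\{N_0,N/\sqrt B\}$, we have
\begin{equation}\label{eq:height}
  h(N)\le 2\log N/\log B+1\le\log n .
\end{equation}

\begin{lemma}\label{lem:stable}
W.h.p., in a call of height $h$ all deviations have absolute value at most $2h\xi\le1/2$ after every \textsc{Step} and at the end of the call.
\end{lemma}
\begin{proof}
We use induction on $h$ and, within a call, on the number of executed steps. For $h=0$, and after the initial scattering, all deviations are $0$.

The \emph{spread} of the array is the largest difference between two deviations in the same block. We show in addition that the spread is at most $4B\delta$ whenever a new step of $\Pi$ begins.

Consider one execution of \textsc{Step}. Let $\tau$, $\tau'$ and $\tau''$ be the deviations at its start, after line~\ref{line:join}, and after line~\ref{line:fix}. By Lemma~\ref{lem:join}, $\tau'_a=\tau_a+\tau_{a^{(i)}}\pm\delta$, so $|\tau'_a|\le3/2$. Let $a_j$ be the first cell of block $j$. The count $C[j]$ is binomially distributed with mean $\lambda e^{\tau'_{a_j}}gN'=\Theta(\log^4n)$. By the Chernoff bounds its relative error is $O(\log^{-3/2}n)$ w.h.p., and therefore
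\[
  \ln\theta_j=-\tau'_{a_j}\pm\xi .
\]
In particular, $\theta_j$ is an admissible factor. By induction, cell $j$ of $C$ has a deviation $\tilde\tau_j$ with $|\tilde\tau_j|\le2(h-1)\xi$. For every cell $a$ of block $j$ we get
\begin{equation}\label{eq:fix}
  \tau''_a=\tau'_a+\tilde\tau_j+\ln\theta_j\pm\delta
          =\tau_a+\tau_{a^{(i)}}+\kappa_j\pm2\delta,
\end{equation}
where $\kappa_j=\tilde\tau_j+\ln\theta_j$ is the same for the whole block.

As $a$ ranges over a block, $a^{(i)}$ also ranges over a single block. So if the spread is $\sigma$ at the start of \textsc{Step}, it is at most $2\sigma+4\delta$ after each of the two joins. One step of $\Pi$ consists of at most $1+\log B$ executions of \textsc{Step}. During these, the spread thus stays below $2B(4B\delta+4\delta)\le16B^2\delta$. The first equation in \eqref{eq:fix} now gives
\[
  |\tau''_a|\le|\tau'_a-\tau'_{a_j}|+\xi+|\tilde\tau_j|+\delta
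  \le17B^2\delta+\xi+2(h-1)\xi=2h\xi .
\]

It remains to show that the spread returns to $4B\delta$. The loop in line~\ref{line:sweep} applies \eqref{eq:fix} once for every dimension of a block. Hence the final deviation of a cell consists of three terms: the sum of the deviations that all cells of its block had before the loop, a term that depends only on the block, and an error of at most $2\delta(1+2+\cdots+B/2)\le2B\delta$. The first two terms are the same for all cells of the block, so the spread is at most $4B\delta$.
\end{proof}

Thus the assumptions of Lemmas~\ref{lem:sample} and~\ref{lem:join} are always satisfied, no cell loses all of its tokens, and the algorithm executes $\Pi$ correctly w.h.p.

\subsection{Runtime and memory}

Let $t(N)$ be the time for the initial scattering plus one step of $\Pi$, or the time for the whole call if $N\le N_0$. One step of $\Pi$ needs $O(\log n)$ joins, samplings and recursive calls, and each recursive call has $O(\log^2n)$ steps. So there is an absolute constant $c_0$ such that, with $\Gamma=\log^{c_0}n$,
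\[
  t(N)\le\Gamma\quad\text{if }N\le N_0,\qquad
  t(N)\le\Gamma\cdot\bigl(1+N\lambda/\sqrt n+t(N')\bigr)\quad\text{otherwise.}
\]
Suppose that $B\ge4\Gamma^2$. At depth $i<h(N)$ the array has at most $N/B^{i/2}$ cells, so
\begin{equation}\label{eq:time}
  t(N)\le\sum_{i=1}^{h(N)+1}\Gamma^i+\sum_{i\ge0}\Gamma^{i+1}\frac{N\lambda}{B^{i/2}\sqrt n}
  \le2\Gamma^{h(N)+1}+\frac{2\Gamma B^5N}{\sqrt n}.
\end{equation}
Each of the at most $\log n+1$ active calls occupies $O(NB^5/n+N_0)$ words per node, w.h.p.

To load the input, every input word gets a random tag, so that all words are distinct w.h.p. We then apply Lemma~\ref{lem:sample} with $X=p$ to create an array of $N=\Theta(p\log^3n)$ cells. Every input word appears in it w.h.p. The program $\Pi$ sorts the array, removes blanks and duplicates, moves the remaining words to the front, and runs the PRAM algorithm. By Lemma~\ref{lem:cube} it has $O(D\log^2n)$ steps. At the end, the nodes report the contents of their tokens of output cells.

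It remains to choose $B$, where we may assume that $\epsilon\le1/2$.
\begin{itemize}
\item If $p\le n^{1/2-\epsilon}$, let $B$ be the largest power of two that is at most $n^{\epsilon/5}$. Then $h(N)=O(1/\epsilon)$, and both terms in \eqref{eq:time} are polylogarithmic.
\item If $p\ge n^{1/2+\epsilon}$, let $B$ be the smallest power of two that is at least $\max\{N_0^2,\Gamma^{4/\epsilon}\}$. Then $B$ is polylogarithmic, and \eqref{eq:height} gives $\Gamma^{h(N)+1}\le\Gamma^2n^\epsilon\le\Gamma^2p/\sqrt n$. So $t(N)=\tO(p/\sqrt n)$.
\item For part (c), the previous case covers $p\ge n^{3/4}$. For smaller $p$ let $B=2^{\lceil\sqrt{\log n}\rceil}$. Then $B^5$ and $\Gamma^{h(N)+1}$ are both $n^{o(1)}$.
\end{itemize}
In each case $NB^5/n=\tO(1)$, so the memory is polylogarithmic. This proves Theorem~\ref{th:sim}.

\section{Lower Bound}\label{sec:lower}

We may assume that the inputs start at $2m$ distinct nodes, because one additional push round turns this placement into the random one. Let $w_z=x_z+y_z$ and $w=(w_1,\ldots,w_m)$.

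We first rewrite the protocol as a sequence of random matchings. We then let every node place weights on guesses for the $w_z$, and define a value that measures how good these weights are. The value is exponentially large at the end of a correct protocol and bounded at its start. The main lemma states that the weights can be moved backwards over a matching of size $\ell$ at a cost that grows only like $\sqrt\ell$ in the exponent.

\subsection{Reduction to random matchings}

In a \emph{matching process}, every node has a state of $b$ bits, which initially is a function of its own input. The process consists of a fixed sequence of \emph{phases}. A phase of \emph{size} $\ell\ge1$ is given by two fixed disjoint node sets $I$ and $J$ with $|I|=|J|=\ell$. A uniformly random bijection between $I$ and $J$ is drawn, independently of the past. Each matched pair $(v,u)$ then replaces both of its states by a fixed function of the phase, of $v$ and $u$, and of the two states. In the end, every node reports a set that is a fixed function of its identity and its state. The \emph{weight} of the process is the sum of $\sqrt\ell$ over all phases.

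\begin{lemma}\label{lem:match}
Under the assumptions of Theorem~\ref{th:lower}, there is a matching process with $\log n\le b=O(M)$ and weight $O(TW\sqrt n\log n)$ that solves the $m$-addition problem with probability at least $1/4$.
\end{lemma}
\begin{proof}
Give every round $W$ push slots and $W$ pull slots. In each slot, let every node call a random target, whether or not it uses the slot. The state of a node consists of its memory at the start of the round and a record of the messages exchanged with it so far in this round, or an overflow flag. This takes $O(M)$ bits. Once all random bits of the nodes are fixed, a call is a fixed update of the states of its two endpoints, and the calls of a round can be processed in any order.

Consider one slot. Split the node set into two halves, whose sizes differ by at most one, and continue recursively down to single nodes. For every part $F$ obtained in this way, let $F'$ be its sibling. A call from $v$ to $u\ne v$ has \emph{type} $F$ for the unique $F$ with $v\in F$ and $u\in F'$. Number the calls with the same type and the same target $1,2,\ldots$ in a uniformly random order. Let $I_{F,j}\subseteq F$ and $J_{F,j}\subseteq F'$ be the callers and the targets of the calls of type $F$ with number $j$. These calls form a bijection between the two sets.

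Given all sets $I_{F,j}$ and $J_{F,j}$, every choice of the bijections describes a possible outcome. Its probability is $n^{-n}\prod_{F,u}1/k_{F,u}!$, where $k_{F,u}$ is the number of $j$ with $u\in J_{F,j}$. This does not depend on the bijections, so they are conditionally uniform and independent. Moreover,
\[
  \E[|J_{F,j}|]\le|F'|\binom{|F|}{j}n^{-j}\le\frac{|F|\,|F'|}{n\cdot j!}.
\]
By Jensen's inequality,
\[
  \E\Bigl[\sum_{F,j}\sqrt{|J_{F,j}|}\Bigr]
  \le\sum_F\frac{|F|+|F'|}{2\sqrt n}\sum_{j\ge1}\frac1{\sqrt{j!}}=O(\sqrt n\log n).
\]

Summed over all $2TW$ slots, this quantity exceeds four times its expectation with probability at most $1/4$. The sets and the random bits of the nodes are independent of the input. So we can fix them in such a way that the sum is $O(TW\sqrt n\log n)$ and the conditional success probability is at least $1/4$. The nonempty pairs $(I_{F,j},J_{F,j})$, ordered by rounds, are the phases. Updates that involve only one node, such as calls to itself or the end of a round, are merged into its next phase or its final report.
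\end{proof}

Fix such a process, and let $K$ be its weight. We will show that
\begin{equation}\label{eq:goal}
  m=O(b^2(K+1)).
\end{equation}
Since $m\le n$, we may assume that $K\le n$ and $b\le\sqrt n$. Then there are at most $n$ phases, each of size at most $n/2$. We may also assume that no node reports more than $m$ words, and that all of them have the form $(z,t)$ with $t\in\mathbb{Z}_q$.

\subsection{Decoders and their value}

A \emph{claim} is a pair $(z,t)\in\{1,\ldots,m\}\times\mathbb{Z}_q$, and a \emph{list} is a set of claims. A list \emph{hits} the index $z$ if it contains $(z,w_z)$. All vectors below are real vectors indexed by the claims. For a vector $A$, we write $\mass(A)$ for the sum of its entries and $A_z$ for its entry at $(z,w_z)$. Set
\[
  s=5+\lceil2b/\log n\rceil,\qquad \eta=\frac1{4n},\qquad\beta=\frac1{4s}.
\]
Note that $s\le n/4$. The \emph{score} of a nonnegative vector $A$ with respect to a set $Z$ of indices is
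\[
  U(A,Z)=m-\sum_{z\notin Z}e^{-A_z}-\eta\cdot\mass(A).
\]
So an index earns at most $1$, however many nodes guess it, and all weight has a small price. The indices in $Z$ are conceded and earn $1$ for free. Enlarging $Z$ never decreases the score.

We concede indices according to the following rule. During the proof we build a family $\mathcal L$ of \emph{registered} lists and one further list $L_0$. Both are fixed objects that do not depend on the input or on the execution. We also maintain a function $w\mapsto Z(w)$ such that, for every $w$,
\begin{itemize}
\item[(Z1)] every registered list hits at most $s$ indices outside of $Z(w)$, and $L_0$ hits none, and
\item[(Z2)] there are at most $|Z(w)|/s$ registered lists that together with $L_0$ hit all of $Z(w)$.
\end{itemize}
Initially, everything is empty. Whenever we register lists or enlarge $L_0$, we update $Z(w)$ for each $w$ as follows. We add all indices hit by $L_0$. Then, as long as some registered list hits more than $s$ indices outside of $Z(w)$, we add all indices that it hits. This restores (Z1) and preserves (Z2). The construction will respect the bounds
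\begin{equation}\label{eq:budget}
  |\mathcal L|+1\le n^52^{2b}\le n^s,\qquad |L|\le n^4\ \text{ for all }L\in\mathcal L,\qquad|L_0|\le n^5 .
\end{equation}

A \emph{decoder} for node $v$ is a function $D_v$ that maps each of the $2^b$ states to a nonnegative vector. Given decoders for all nodes, their \emph{value} at some time of the process is
\[
  \Phi=\E\Bigl[\exp\Bigl(\beta\,U\Bigl(\sum_vD_v(\sigma_v),\,Z(w)\Bigr)\Bigr)\Bigr],
\]
where $\sigma_v$ is the state of $v$ at that time. The expectation is over the input and the bijections. Decoders are \emph{trimmed} if all of their vectors have at most $n^2$ nonzero entries and mass at most $s/\eta$.

\begin{lemma}\label{lem:trim}
Decoders whose vectors have at most $n^4$ nonzero entries can be replaced by trimmed decoders of at least the same value, after registering at most $n2^b$ lists.
\end{lemma}
\begin{proof}
Register the supports of all vectors $D_v(\sigma)$. We change the vectors one at a time, without decreasing the score in any execution. A vector of mass more than $s/\eta$ is replaced by zero. By (Z1), this increases $\sum_{z\notin Z(w)}e^{-A_z}$ by at most $s$, while the mass term improves by more than $s$. For any other vector, let $\theta$ be its $(n^2+1)$th largest entry, and replace each entry $t$ by $\max\{t-\theta,0\}$. At most $n^2$ entries stay positive. This loses at most $s\theta$ and gains at least $\eta n^2\theta\ge s\theta$.
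\end{proof}

\begin{lemma}\label{lem:ends}
There are trimmed decoders of value at least $\frac14e^{\beta m/3}$ at the end of the process. If \eqref{eq:budget} holds, then all trimmed decoders have value at most $2$ at its start.
\end{lemma}
\begin{proof}
At the end, let $D_v$ be the indicator vector of the report of $v$. In a successful execution, the sum $A$ of these vectors has $A_z\ge1$ for all $z$ and $\mass(A)\le nm$. Its score is thus at least $(1-1/e-1/4)m\ge m/3$. Now apply Lemma~\ref{lem:trim}.

For the second statement, note that $w$ is uniformly distributed. If $|Z(w)|=r$, then by (Z2) the union of $L_0$ and at most $r/s$ registered lists hits $r$ distinct indices. There are at most $(|\mathcal L|+1)^{r/s}\le n^r$ such unions, and each has at most $2n^5$ claims. Any $r$ claims with distinct indices are all correct with probability $q^{-r}$. Hence
\[
  \Pr[|Z(w)|=r]\le(n\cdot2n^5/q)^r\le n^{-2r}.
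\]
Let $L_y$ be the union of the supports of the initial vectors of the nodes that hold some $y_z$, and let $L_x$ be the union for all other nodes. Both lists have at most $n^3$ claims. The list $L_x$ is a function of $x$, and $x$ is independent of $w$. So the number $H_x$ of indices hit by $L_x$ satisfies $\Pr[H_x=r]\le(n^3/q)^r\le n^{-2r}$. The same holds for the number $H_y$ of indices hit by $L_y$. The score is at most $|Z(w)|+H_x+H_y$. By H\"older's inequality, the value is at most $\sum_{r\ge0}e^{3\beta r}n^{-2r}\le2$.
\end{proof}

\subsection{Eliminating a phase}

\begin{lemma}\label{lem:phase}
Suppose that trimmed decoders have value $\Phi$ directly after a phase of size $\ell$. Then there are trimmed decoders of value at least $\Phi\cdot\exp(-O(\sqrt\ell\,b\log n))$ directly before this phase. The construction registers at most $n^32^{2b}$ lists with at most $n^4$ claims each, and it adds at most $n^4$ claims to $L_0$.
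\end{lemma}
\begin{proof}
Let $I$ and $J$ be the two sides of the phase, let $k=\lceil\sqrt\ell\rceil$, and let $\sigma=(\sigma_v)$ be the states before the phase. For $v\in I$ and $u\in J$, let $d(v,u)$ be the sum of the vectors that $v$ and $u$ have after the phase if they are matched. It is a function of $v,\sigma_v,u,\sigma_u$, and it is defined for all values of the two states. It has at most $2n^2$ nonzero entries and mass at most $2s/\eta$.

A \emph{record} is a pair consisting of a node and a state. We use the following fact twice. If polynomially many subsets of $I\cup J$ have more than $k$ elements each, then the greedy algorithm finds a set of $O((\ell/k)\log n)=O(k\log n)$ nodes that meets all of them. Since $b\ge\log n$, there are only $\exp(O(kb\log n))$ possibilities for the records of such a set.

\medskip\noindent\emph{Step 1: Splitting the pair vectors.}
For every $\sigma$, consider the sets $\{u\in J\mid o\in\supp d(v,u)\}$, for all $v\in I$ and all claims $o$. Choose $O(k\log n)$ nodes of $J$ that meet each of these sets with more than $k$ elements. Fix the outcome $\mathcal P$ of their records that contributes most to $\Phi$, and let $\mathcal E$ be the event that this outcome occurs. The event $\mathcal E$ depends only on $\sigma$. Restricting the expectation to $\mathcal E$ loses a factor of at most $\exp(O(kb\log n))$.

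For $v\in I$, let $L(v)$ be the union of the supports of $d(v,u)$, where $(u,\sigma_u)$ ranges over the fixed records in $\mathcal P$. This list depends only on $v$ and $\sigma_v$, and it has at most $n^3$ claims. Write
\[
  d(v,u)=d^I(v,u)+d^J(v,u),
\]
where $d^I$ keeps the entries in $L(v)$ and $d^J$ keeps all others. On $\mathcal E$, we have:
\begin{equation}\label{eq:light}
  \text{for every $v\in I$, each claim lies in $\supp d^J(v,u)$ for at most $k$ nodes $u\in J$.}
\end{equation}

\medskip\noindent\emph{Step 2: Hybrid decoders.}
Reveal the bijection pair by pair in random order. When $\rho$ nodes are left on each side, we denote them by $I_\rho$ and $J_\rho$. The next pair is then uniform in $I_\rho\times J_\rho$. Let $\rho_0=\min\{\ell,100k\}$.

For $\rho=\rho_0,\ldots,\ell$ in turn, we construct nonnegative vectors $a_v$ for all $v\in I\cup J$ and lists $L(u)$ for all $u\in J$. Each of them will be a function of the state of its own node before the phase, with
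\[
  \supp a_v\subseteq L(v)\qquad\text{and}\qquad\mass(a_v)\le2s/\eta\qquad\text{for all }v\in I\cup J .
\]
Let $A^\rho$ be the sum of the vectors $D_v(\sigma_v)$ for $v\notin I\cup J$, the vectors $d(v,u)$ for the first $\ell-\rho$ pairs, and the vectors $a_v$ for $v\in I_\rho\cup J_\rho$. Let $Y$ be the set of indices that are hit by more than $k$ of the lists $L(v)$, $v\in I\cup J$. It depends only on $\sigma$ and $w$. Using the vectors and lists constructed for $\rho$, define
\[
  \Psi_\rho=\E\bigl[\mathbf 1_{\mathcal E}\cdot\exp\bigl(\beta\,U(A^\rho,Z(w)\cup Y)\bigr)\bigr].
\]

For $\rho=\rho_0$, let all $a_v$ be zero and let $L(u)=\emptyset$ for $u\in J$. Register $\supp d(v,u)$ for all pairs of records. By (Z1), omitting the last $\rho_0$ pair vectors decreases the score by at most $s\rho_0$. Since $\beta s\rho_0=O(k)$, we get $\Psi_{\rho_0}\ge\Phi\cdot\exp(-O(kb\log n))$. In Steps 3 to 5 we show that for $\rho>\rho_0$ the construction can be continued with
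\begin{equation}\label{eq:micro}
  \Psi_\rho\ge\Psi_{\rho-1}\cdot\exp(-O(kb/\rho)).
\end{equation}

\medskip\noindent\emph{Step 3: The gain from one real pair.}
Take the vectors and lists constructed for $\rho-1$. Register $\supp d(v,u)\cup L(v)\cup L(u)$ for all pairs of records. This can only increase $\Psi_{\rho-1}$. Fix the input, states $\sigma$ in $\mathcal E$, and the first $\ell-\rho$ pairs. Call an index \emph{open} if it is not in $Z(w)\cup Y$, and write $U(\cdot)$ for $U(\cdot,Z(w)\cup Y)$. Sums over $z$ will range over the open indices.

Let $A$ be defined like $A^\rho$, but with the present vectors $a_v$. If the next pair is $(v,u)$, then $A^{\rho-1}=A+\Delta$, where
\[
  \Delta=\Delta^I+\Delta^J,\qquad\Delta^I=d^I(v,u)-a_v,\qquad\Delta^J=d^J(v,u)-a_u .
\]
Let $\omega(v,u)=\exp(-\beta\eta\mass(\Delta))$. Since $|\mass(\Delta)|\le4s/\eta$, we have $\omega\in[1/e,e]$. Let $\bar\omega$ be the average of $\omega$ over $I_\rho\times J_\rho$, and let $\hE$ denote the expectation when $(v,u)$ is drawn with probability $\omega(v,u)/(\rho^2\bar\omega)$. For $t\ge-A_z$, define
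\[
  g_z(t)=e^{-A_z}-e^{-A_z-t}\qquad\text{and}\qquad h_z(t)=g_z(t)+g_z(t)^2/4 .
\]
The function $g_z$ is concave, with $g_z(0)=0$ and $|g_z|\le1$. With $G=\sum_zg_z(\Delta_z)$, a uniform pair $(v,u)$ satisfies
\[
  \E_{v,u}\bigl[e^{\beta U(A+\Delta)}\bigr]=e^{\beta U(A)}\cdot\bar\omega\cdot\hE\bigl[e^{\beta G}\bigr].
\]
As $t\ln t$ is convex, $\ln\bar\omega\le\hE[\ln\omega]$. By (Z1), at most $s$ terms of $G$ are nonzero. So $|\beta G|\le1/4$, and the Cauchy--Schwarz inequality gives $\beta^2G^2\le\frac\beta4\sum_zg_z(\Delta_z)^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\begin{equation}\label{eq:real}
  \frac1\beta\ln\E_{v,u}\bigl[e^{\beta U(A+\Delta)}\bigr]
  \le U(A)+\hE\Bigl[\sum_zh_z(\Delta_z)-\eta\mass(\Delta)\Bigr].
\end{equation}

\medskip\noindent\emph{Step 4: The gain from one published record.}
Let $\gamma=1/(12k)$. An \emph{advice} $\alpha$ is either $\bot$ or a record of a node in $I\cup J$. It changes the vectors as follows, where all expressions are evaluated with the state given in the record.
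\begin{itemize}
\item If $\alpha$ is a record of $u\in J$, then every $v\in I$ adds $\gamma\,\omega(v,u)\Delta^I(v,u)$ to $a_v$.
\item If $\alpha$ is a record of $v\in I$, then every $u\in J$ adds $\gamma\,\omega(v,u)\Delta^J(v,u)$ to $a_u$, and it adds $\supp d^J(v,u)$ to $L(u)$.
\item If $\alpha=\bot$, nothing changes.
\end{itemize}
For a fixed $\alpha$, the new vector of a node depends only on its own state. It is a convex combination of the old vector and $d^I(v,u)$ or $d^J(v,u)$, so the conditions of Step 2 are preserved. There are at most $\ell$ updates, so $|L(u)|\le n^3$ throughout. Let $A^\alpha$ be the vector $A^\rho$ that results from $\alpha$.

Now draw $\alpha$ from the following distribution $Q$, which depends on the data fixed in Step 3. The true record of each of the $2\rho$ remaining nodes has probability $\kappa=1/(\gamma\rho^2\bar\omega)$, and $\bot$ has the remaining probability. This is possible because $2\rho\kappa\le24ek/\rho<1$.

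Consider an open index $z$. If $\alpha$ is the true record of $u\in J_\rho$, then
\[
  A^\alpha_z-A_z=\sum_{v\in I_\rho}2\gamma\,\omega(v,u)\cdot\Delta^I_z(v,u)/2 .
\]
A term is nonzero only if $L(v)$ hits $z$, which holds for at most $k$ nodes since $z\notin Y$. If $\alpha$ is the true record of $v\in I_\rho$, the corresponding sum over $u\in J_\rho$ has at most $2k$ nonzero terms: at most $k$ with $d^J_z(v,u)\ne0$ by \eqref{eq:light}, and at most $k$ for which $L(u)$ hits $z$. In both cases, the coefficients $2\gamma\omega$ of the nonzero terms add up to at most $4ek\gamma<1$. In the first case, concavity and $g_z(0)=0$ therefore give
\[
  g_z(A^\alpha_z-A_z)\ge\sum_{v\in I_\rho}\gamma\,\omega(v,u)\cdot2g_z\bigl(\Delta^I_z(v,u)/2\bigr),
\]
and the second case is symmetric. Next,
\[
  2g_z(t/2)-g_z(t)=\bigl(e^{-A_z/2}-e^{-(A_z+t)/2}\bigr)^2\ge g_z(t)^2/4,
\]
because $g_z(t)$ is the product of the difference and the sum of these two exponentials, and their sum is at most $2$. So $2g_z(t/2)\ge h_z(t)$. Finally, $\kappa\gamma\,\omega(v,u)$ is exactly the probability of $(v,u)$ under $\hE$, and the mass is linear. Summing over all choices of $\alpha$ yields
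\begin{equation}\label{eq:fake}
  \E_{\alpha\sim Q}[U(A^\alpha)]
  \ge U(A)+\hE\Bigl[\sum_z\bigl(h_z(\Delta^I_z)+h_z(\Delta^J_z)\bigr)-\eta\mass(\Delta)\Bigr].
\end{equation}

\medskip\noindent\emph{Step 5: Comparing the gains and fixing the advice.}
The terms for $(v,u,z)$ in \eqref{eq:real} and \eqref{eq:fake} agree unless $\Delta^I_z$ and $\Delta^J_z$ are both nonzero. In that case they differ by at most $4$, since $|h_z|\le5/4$. If $\Delta^I_z\ne0$, then $L(v)$ hits $z$, so $d^J_z(v,u)=0$. Then $\Delta^J_z\neq0$ implies that $L(u)$ hits $z$ as well. Each $L(v)$ hits at most $s$ open indices by (Z1), and each open index is hit by at most $k$ lists. Hence there are at most $\rho sk$ such triples. Every pair has probability at most $e^2/\rho^2$ under $\hE$, so
\begin{equation}\label{eq:compare}
  \beta\,\E_{\alpha\sim Q}[U(A^\alpha)]\ge\ln\E_{v,u}\bigl[e^{\beta U(A+\Delta)}\bigr]-e^2k/\rho .
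\end{equation}

Define fixed weights by $\nu(\bot)=1-1/n$ and $\nu(\alpha)=1/(n^22^b)$ for every record $\alpha$. They add up to at most $1$. Since $Q$ rarely chooses a record,
\[
  \E_{\alpha\sim Q}\Bigl[\ln\frac{Q(\alpha)}{\nu(\alpha)}\Bigr]\le\frac2n+2\rho\kappa\ln(n^22^b)=O(kb/\rho).
\]
By Jensen's inequality and \eqref{eq:compare},
\[
  \sum_\alpha\nu(\alpha)e^{\beta U(A^\alpha)}
  \ge\exp\Bigl(\E_{\alpha\sim Q}\Bigl[\beta U(A^\alpha)-\ln\frac{Q(\alpha)}{\nu(\alpha)}\Bigr]\Bigr)
  \ge e^{-O(kb/\rho)}\,\E_{v,u}\bigl[e^{\beta U(A+\Delta)}\bigr].
\]
Multiply by $\mathbf 1_{\mathcal E}$ and average over the data fixed in Step 3. The right-hand side becomes $e^{-O(kb/\rho)}\Psi_{\rho-1}$. The weights $\nu$ do not depend on these data. So there is one fixed advice $\alpha$ for which $\E[\mathbf 1_{\mathcal E}\,e^{\beta U(A^\alpha)}]$ is at least this large. We use it to define the vectors and lists for $\rho$. The set $Y$ can only grow as a result, so \eqref{eq:micro} follows.

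\medskip\noindent\emph{Step 6: Removing $Y$.}
Multiplying \eqref{eq:micro} over all $\rho$ gives $\Psi_\ell\ge\Phi\cdot\exp(-O(kb\log n))$. For every $\sigma$ and $w$, choose $O(k\log n)$ nodes of $I\cup J$ whose lists together hit all indices in $Y$. Fix the outcome of their records that contributes most to $\Psi_\ell$. This loses another factor of at most $\exp(O(kb\log n))$. The lists of these records are fixed lists with at most $n^4$ claims in total, and we add them to $L_0$. Whenever the fixed outcome occurs, we now have $Y\subseteq Z(w)$.

The vector $A^\ell$ is a sum of functions of single states before the phase. We take these functions as the new decoders. Removing the restrictions to the fixed outcomes only increases the expectation, so their value is at least $\Phi\cdot\exp(-O(kb\log n))$. Their vectors have at most $n^3$ nonzero entries, and we trim them by Lemma~\ref{lem:trim}. In total, we have registered at most $(\ell+1)n^22^{2b}+n2^b\le n^32^{2b}$ lists, each with at most $2n^2+2n^3\le n^4$ claims.
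\end{proof}

Start with the final decoders of Lemma~\ref{lem:ends}, and apply Lemma~\ref{lem:phase} to all phases from the last to the first. There are at most $n$ phases, so \eqref{eq:budget} holds. We arrive at trimmed decoders for the start of the process, and Lemma~\ref{lem:ends} gives
\[
  2\ge\tfrac14\exp\bigl(\beta m/3-O(Kb\log n)\bigr).
\]
Since $1/\beta=O(b/\log n)$, this implies \eqref{eq:goal}. Together with Lemma~\ref{lem:match}, this proves Theorem~\ref{th:lower}.

\subsection{Extension to unlimited memory}

For Corollary~\ref{cor:nomem} we may assume that $TW\le n$. Random bits are free in Theorem~\ref{th:lower}. So a node only needs to store its input and the messages that it has exchanged with other nodes, together with their rounds and slots, as it can recompute everything else. By the Chernoff bounds, every node takes part in $O(TW+\log n)$ operations and holds $O(\log n)$ inputs, w.h.p. Hence the protocol can be run with memory $M=O((TW+\log n)\log n)$, and it still succeeds with probability at least $1/2$. Theorem~\ref{th:lower} now gives the corollary.

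\section{Applications}\label{sec:app}

\subsection{Sorting and geometric problems}

Sorting, planar convex hulls and intersections of half-planes can be computed deterministically in polylogarithmic time on a PRAM with $O(m)$ processors and $\tO(m)$ words of memory \cite{JaJa92}. So the upper bounds of Theorem~\ref{th:app} follow from Theorem~\ref{th:sim} with $p=\tO(m)$, applied with $\epsilon/2$ in place of $\epsilon$. The lower bounds follow from the next lemma.

\begin{lemma}\label{lem:red}
For $4\le m\le n$, a protocol for any of the three problems with $m$ items yields a protocol for the $\lfloor m/2\rfloor$-addition problem with one more round, the same work, and asymptotically the same memory.
\end{lemma}
\begin{proof}
Regard $x_z$ and $y_z$ as integers in $\{0,\ldots,q-1\}$. Their holders form the keys $4qz+x_z$ and $4qz+q+y_z$. If $m$ is odd, another node contributes the key $0$. All keys are then pushed to random nodes. The two keys of an index $z$ are consecutive, and they are the only keys $t$ with $\lfloor t/(4q)\rfloor=z$. A node that would report this pair of keys reports $(z,x_z+y_z\bmod q)$ instead, and all other pairs are ignored. This handles the sorted list.

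For the convex hull, replace each key $t$ by the point $(t,t^2)$. The edges of the hull join consecutive keys, except for one edge between the smallest and the largest key, which is ignored.

For the feasible region, replace each key $t$ by the constraint $\zeta_2\ge2t\zeta_1-t^2$ in the variables $\zeta_1,\zeta_2$. These constraints are tangent to a parabola, so the vertices are the points $((t+t')/2,\,tt')$ for consecutive keys $t<t'$. Such a vertex determines $t$ and $t'$.
\end{proof}

For polylogarithmic $W$ and $M$, Theorem~\ref{th:lower} now gives $T=\widetilde\Omega(m/\sqrt n)$, which proves Theorem~\ref{th:app}.

\subsection{Set cover and positive linear programs}

Berger, Rompel and Shor \cite{BRS94} compute an $O(\log m)$-approximate set cover, and hence an $O(\log m)$-approximate hitting set, for instances with $m$ element--set incidences. Luby and Nisan \cite{LN93} approximate positive linear programs with $m$ nonzero entries to within any constant factor greater than $1$. Both algorithms are deterministic and use polylogarithmic time and a linear number of processors. So Theorem~\ref{th:sim} has the following consequence.

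\begin{corollary}
Let $\epsilon>0$ be a constant, and let an instance of one of these problems be given by $m=\tO(n)$ words at random nodes, one for each incidence or nonzero entry. A solution with the above guarantee can be delivered, w.h.p., with work $1$ and polylogarithmic memory. This takes a polylogarithmic number of rounds if $m\le n^{1/2-\epsilon}$, and $\tO(m/\sqrt n)$ rounds if $m\ge n^{1/2+\epsilon}$.
\end{corollary}

In comparison, the hitting set algorithm of \cite{HSS19} assumes that all nodes know the set system, and both its runtime bound and its work grow linearly with the size of an optimal solution. It remains the better choice for large instances with a very small optimum.

\section{Conclusion}

We have shown that, with polylogarithmic work and slowdown, $n$ gossiping nodes can do the job of $n^{1/2-\epsilon}$ PRAM processors but in general not of $n^{1/2+\epsilon}$ processors. Three questions remain open. First, we do not know a polynomial lower bound for a decision problem with one input word per node, such as element distinctness. Second, with unlimited memory and polylogarithmic work, our bounds for sorting $n$ keys into a list are $\widetilde\Omega(n^{1/6})$ and $\tO(\sqrt n)$ rounds. Third, it would be interesting to replace the factor $n^{o(1)}$ in Theorem~\ref{th:sim}(c) by a polylogarithmic one.

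\end{document}
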